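# A Sharp Lower Bound on the Set of Objectives with Nonunique Solutions in Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear function on an affine section of the cone of nonnegative definite matrices almost never has two minimizers. It is shown that the exceptional functions nevertheless always form a large set. If the section has positive dimension and is given by $s$ linear equations on real symmetric $n\times n$ matrices, this set has codimension at most $\min\{n,r+1\}$, where $r$ is the largest integer with $r(r+1)/2\leqslant s$. The bound is best possible for every $n$ and every bound $s$ on the number of equations. The exact codimension is found for correlation matrices. The patterns of free off-diagonal entries which, for some positive definite data, have no nonzero exceptional function are shown to be the star forests.

## 1. INTRODUCTION

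Let $L$ be a subspace of codimension $s$ in the space of real symmetric $n\times n$ matrices, let $S$ be symmetric, and put

$$\Phi=\{Z\in S+L: Z\geqslant 0\}.$$

Such a set is called a spectrahedron of order $n$. We assume throughout that $\Phi$ is nonempty and has dimension $m\geqslant1$, and we consider the problem

$$\text{(LP)}\qquad \text{minimize}\quad \operatorname{tr}AZ\quad\text{subject to}\quad Z\in\Phi .$$

Shapiro [14] studied the case where $L$ is the space $\Omega(\tau)$ of matrices vanishing outside a symmetric index set $\tau$. We call this a *pattern problem*. There $s$ is the number of prescribed entries on or above the diagonal.

Let $\Phi(A)$ be the solution set of Problem (LP), possibly empty. For $1\leqslant k\leqslant m$ define

$$E_k=\{A\in L:\dim\Phi(A)\geqslant k\},\qquad c_k=\dim L-\dim E_k .$$

Thus $E_1$ is the set of objectives with more than one solution. Shapiro proved that $E_1$ has measure zero when the feasible region of a pattern problem is compact [14, Theorem 5.2]. We ask how far this can be improved: how thin can $E_1$ be?

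The later results known to us bound the size of $E_1$ from above. Generic uniqueness and its refinements are treated in [1], [5], [12], and [16], and the inequality $c_k\geqslant k$ belongs to classical convexity [2]. In the other direction there is the rule of von Neumann and Wigner [18] that symmetric matrices with a repeated eigenvalue have codimension two. This concerns the single equation $\operatorname{tr}Z=1$; see also [6]. A general convex body may be strictly convex, and then $c_1=m$.

We prove that every spectrahedron of positive dimension satisfies

$$c_1\leqslant 1+\min\{n-1,\,r(s)\}\leqslant 1+\sqrt{2s}, \tag{1.1}$$

where $r(s)$ is the largest integer $r$ with $r(r+1)/2\leqslant s$. Neither compactness, nor the Slater condition, nor genericity of the data is needed. The first bound in (1.1) is attained, for all $n$ and $s$, by a pattern problem with at most $s$ prescribed entries. The number $r(s)$ is the bound of Barvinok [3] and Pataki [11] for the rank of an extreme point.

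Section 2 contains the geometric preliminaries. In Section 3 we prove (1.1), its extension to all $c_k$, and its sharpness. In Section 4 we compute $c_1$ for a family of compact pattern problems that includes the dual of minimum-trace factor analysis. In Section 5 we find the compact pattern problems for which "almost every $A$" can become "every nonzero $A$" under the Slater condition.

We write $Z\geqslant0$ for nonnegative definite and $Z>0$ for positive definite matrices, and we put $\Delta(\rho)=\rho(\rho+1)/2$. The relative interior and relative boundary of a convex set $C$ are $\operatorname{ri}C$ and $\partial C$. The subspace of $L$ parallel to the affine hull of $\Phi$ is denoted by $W$. The set $\Phi(A)$ depends only on the orthogonal projection of $A$ onto $W$. Hence $c_k$ is the same whether $A$ ranges over $W$, over $L$, or over all symmetric matrices.

## 2. FACES AND CURVATURE

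All sets whose dimensions we count are semialgebraic, by the Tarski–Seidenberg theorem. We use the following standard facts (see [4] and [17]).

- The dimension of a finite union is the largest dimension of its members.
- If a semialgebraic map of $P$ onto $Q$ has all fibers of dimension at least (at most) $f$, then $\dim P$ is at least (at most) $\dim Q+f$. The points of $Q$ with fibers of a given dimension form a semialgebraic set.
- A semialgebraic function on a nonempty open set is of class $C^2$ on a nonempty open subset.

The smallest face of $\Phi$ containing a point $Z$ is

$$F(Z)=\{Y\in\Phi:\operatorname{range}Y\subseteq\operatorname{range}Z\},$$

and its dimension is

$$d(Z)=\dim\{X\in L:\operatorname{range}X\subseteq\operatorname{range}Z\} \tag{2.1}$$

(see [11], [13]). If $Z$ has rank $\rho$, the symmetric matrices with range inside that of $Z$ form a space of dimension $\Delta(\rho)$. So (2.1) gives the inequality of Barvinok and Pataki,

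$$\Delta(\operatorname{rank}Z)\leqslant s+d(Z). \tag{2.2}$$

Let $N(Z)=\{A\in W:Z\in\Phi(A)\}$. This is a closed convex cone. The next lemma is a form of the fact that all faces of a spectrahedron are exposed [13].

**LEMMA 2.1.** *If $A\in\operatorname{ri}N(Z)$, then $\Phi(A)=F(Z)$.*

*Proof.* The set $\Phi(A)$ is a face containing $Z$, so it contains $F(Z)$. Let $A'$ be the projection onto $W$ of the orthogonal projector onto $\ker Z$. Then $\Phi(A')=F(Z)$, and in particular $A'\in N(Z)$. For small $\varepsilon>0$ the matrix $A''=A-\varepsilon A'$ also lies in $N(Z)$. Since $Z$ is optimal for both $A'$ and $A''$, every point optimal for $A=\varepsilon A'+A''$ is optimal for $A'$. Hence $\Phi(A)\subseteq F(Z)$. ■

We next show that at a suitable boundary point of rank $\rho$, all but at most $\rho$ tangent directions lie along a face. The quadratic term in the proof is the one that appears in second-order optimality conditions [15]. Bounding curvature by the order of a matrix is also the idea behind the lower bound of Mignon and Ressayre [10] for determinantal complexity.

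**LEMMA 2.2.** *Let $C$ be a face of $\Phi$ of dimension $f\geqslant1$. The points $Z\in\partial C$ satisfying*

$$f\leqslant d(Z)+1+\operatorname{rank}Z \tag{2.3}$$

*form a set of dimension $f-1$. Every point of $\partial C$ has rank at most $n-1$.*

*Proof.* Restrict all matrices of $C$ to the range of a point $Z_0\in\operatorname{ri}C$. This changes neither ranks nor faces, so we may assume $Z_0>0$. Then $C$ consists of the nonnegative definite matrices in its affine hull, and $\partial C$ consists of the singular ones among them. This proves the last assertion.

Since $C$ is closed and contains no line, $\partial C$ is nonempty. For $f=1$ there is nothing more to prove. Let $f\geqslant2$.

Locally $\partial C$ is the graph of a convex semialgebraic function of $f-1$ variables. It therefore has a nonempty relatively open subset $U$ which is a $C^2$ hypersurface in the affine hull of $C$. The points of largest rank in $U$ form an open subset, so we may assume that the rank on $U$ is a constant $\rho$. Clearly $\rho\geqslant1$. We prove (2.3) for every $Z\in U$.

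Choose coordinates in which $Z=\operatorname{diag}(D,0)$, with $D>0$ of order $\rho$, and partition all matrices accordingly. The Schur complement

$$\Sigma(Y)=Y_{22}-Y_{12}^TY_{11}^{-1}Y_{12}$$

vanishes on $U$ near $Z$. Its derivative at $Z$ is $X\mapsto X_{22}$. Hence $X_{22}=0$ for every $X$ in the tangent space $T$ of $U$ at $Z$.

The matrix $H=Z_0-Z$ has $H_{22}>0$, so $H\notin T$. By the implicit function theorem, for each $X\in T$ there is a $C^2$ function $h$ with $h(0)=h'(0)=0$ such that $Z+tX+h(t)H\in U$ for small $t$. The terms of order $t^2$ in the equation $\Sigma=0$ give

$$X_{12}^TD^{-1}X_{12}=\tfrac12h''(0)\,H_{22}. \tag{2.4}$$

Fix one nonzero vector $z$ whose number of coordinates is the order of $H_{22}$. If $X_{12}z=0$, then (2.4) and $H_{22}>0$ give $h''(0)=0$, and then (2.4) gives $X_{12}=0$. Thus every $X$ in the kernel of the linear map

$$T\to\mathbb R^\rho,\qquad X\mapsto X_{12}z,$$

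has $X_{12}=0$ and $X_{22}=0$. The range of such an $X$ lies in that of $Z$. The kernel has dimension at least $f-1-\rho$, and (2.3) follows from (2.1). ■

**REMARK 2.1.** If $\partial\Phi$ contains no segment, Lemma 2.2 gives $m\leqslant n$. So a strictly convex body in $\mathbb R^m$ cannot be described by a real symmetric linear matrix inequality of order less than $m$. For the Euclidean ball, Kummer [7] obtained this bound outside an exceptional set of dimensions.

## 3. THE LOWER BOUND

Lemma 2.2 produces faces of positive dimension, but it does not say how many objectives expose them. To count these objectives, put

$$D_f=\{A\in W:\Phi(A)\neq\emptyset,\ \dim\Phi(A)=f\},\qquad 0\leqslant f\leqslant m.$$

We first record the classical upper bound (cf. [2]).

**LEMMA 3.1.** *For every $f$ we have $\dim D_f\leqslant m-f$.*

*Proof.* If $A\in W$ and $Z\in\Phi(A)$, then $Z$ is the point of $\Phi$ nearest to $Z-A$. Hence $(Z,A)\mapsto Z-A$ maps the set

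$$G_f=\{(Z,A):A\in D_f,\ Z\in\Phi(A)\}$$

injectively into the affine hull of $\Phi$. If $D_f$ is nonempty, it follows that $\dim D_f+f=\dim G_f\leqslant m$. ■

Call $f$ *full* if $D_f$ is nonempty and has dimension $m-f$, or equivalently if $\dim G_f=m$. The integer $m$ is full, because $D_m=\{0\}$. The main step is to pass from one full integer to a smaller one.

**LEMMA 3.2.** *Let $f\geqslant1$ be full. Then there are a full integer $g<f$ and a singular matrix $Z\in\Phi$ such that*

$$d(Z)=g,\qquad f\leqslant g+1+\operatorname{rank}Z. \tag{3.1}$$

*Proof.* Let $P$ be the set of pairs $(Z,A)$ such that $A\in D_f$, $Z\in\partial\Phi(A)$, and (2.3) holds. By Lemma 2.2 all these matrices $Z$ are singular, and

$$\dim P=(m-f)+(f-1)=m-1.$$

Partition $P$ according to the values of $d(Z)$ and $\dim N(Z)$. Some part $P'$ has dimension $m-1$. Let the two values on this part be $g$ and $\nu$, and let $\mathcal Z$ be the set of its first coordinates. Then $g<f$, and (3.1) holds for all $Z\in\mathcal Z$. It remains to show that $g$ is full.

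If $(Z,A)\in P'$, then $\Phi(A)\neq F(Z)$, since these faces have different dimensions. By Lemma 2.1, $A$ lies in $\partial N(Z)$, which has dimension at most $\nu-1$. Therefore

$$m-1=\dim P'\leqslant\dim\mathcal Z+\nu-1.$$

It follows that the set

$$P''=\{(Z,A):Z\in\mathcal Z,\ A\in\operatorname{ri}N(Z)\}$$

has dimension $\dim\mathcal Z+\nu\geqslant m$. By Lemma 2.1 again, $P''\subseteq G_g$. Hence $\dim G_g=m$. ■

**THEOREM 3.1.** *Let $\Phi$ be a spectrahedron of order $n$ and dimension $m\geqslant 1$, given by $s$ linear equations. Then for $1\leqslant k\leqslant m$,*

$$k\leqslant c_k\leqslant k+\min\{n-1,\ r(s+k-1)\}. \tag{3.2}$$

*Moreover, $c_1\leqslant 1+R$, where $R$ is the largest rank of an extreme point of $\Phi$.*

*Proof.* The set $E_k\cap W$ is the union of the sets $D_f$ with $f\geqslant k$. So Lemma 3.1 gives $c_k\geqslant k$.

Let $f$ be the least full integer with $f\geqslant k$. It exists because $m$ is full, and $c_k\leqslant m-\dim D_f=f$. Take $g$ and $Z$ from Lemma 3.2. The choice of $f$ forces $g\leqslant k-1$, and therefore

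$$c_k\leqslant f\leqslant k+\operatorname{rank}Z.$$

The matrix $Z$ is singular, and (2.2) gives $\Delta(\operatorname{rank}Z)\leqslant s+k-1$. This proves (3.2). If $k=1$, then $g=0$ and $Z$ is an extreme point. ■

We now turn to sharpness. For $0\leqslant p\leqslant n-1$ put $q=n-p$, partition matrices into blocks of orders $p$ and $q$, and define

$$t_j=\Delta(p+j)-\Delta(p)=pj+\Delta(j). \tag{3.3}$$

Consider the two sets

$$\Phi_1=\{Z\geqslant0:Z_{11}=I_p\},$$

$$\Phi_2=\{Z\geqslant0: Z_{11}\text{ is a multiple of }I_p,\ \operatorname{tr}Z=1\},$$

the second for $p\geqslant1$ only. Each is given by $\Delta(p)$ equations. The first is the feasible region of a pattern problem, and the second is compact.

**THEOREM 3.2.** *For both $\Phi_1$ and $\Phi_2$, the upper bound in* (3.2) *is attained whenever $k=t_j+1$ with $0\leqslant j<q$.*

*In particular, among spectrahedra of order $n$ and positive dimension given by at most $s$ equations, the largest value of $c_1$ is exactly $1+\min\{n-1,r(s)\}$. It is attained by a pattern problem and, if $n\geqslant2$ and $s\geqslant1$, by a compact spectrahedron.*

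*Proof.* For $k=t_j+1$ the upper bound in (3.2) equals $t_j+1+p+j=t_{j+1}$. We have to show that $c_k\geqslant t_{j+1}$.

Let $Z\in\Phi_1$ have rank $p+i$. Write $Z=V^TV$, where $V$ has $p+i$ rows. The first $p$ columns of $V$ are orthonormal. The matrices in (2.1) are the products $V^TQV$ in which the quadratic form $Q$ vanishes on the span of these columns. Hence $d(Z)=t_i$. Every face of dimension at least $k$ therefore has dimension at least $t_{j+1}$, and Lemma 3.1 gives $c_k\geqslant t_{j+1}$.

Now consider $\Phi_2$, and let $A$ range over all symmetric matrices. Suppose that $\dim\Phi_2(A)\geqslant k$, and take $Z\in\operatorname{ri}\Phi_2(A)$. There are two cases.

*Case 1: $Z_{11}\neq0$.* Let $Z$ have rank $p+i$. By the preceding count, the symmetric matrices $X$ with range inside that of $Z$ and with $X_{11}$ a multiple of $I_p$ form a space of dimension $t_i+1$. This space contains $Z$, so the equation $\operatorname{tr}X=0$ reduces its dimension by one. Again $d(Z)=t_i$. By Lemma 3.1, the matrices $A$ in this case form a set of codimension at least $t_{j+1}$.

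*Case 2: $Z_{11}=0$.* The range of $Z$ is then a subspace $\mathcal V$ of $\{0\}\times\mathbb R^q$, say of dimension $i$. The solution set consists of all nonnegative definite matrices of trace one with range in $\mathcal V$. Thus $\Delta(i)-1>t_j$. Since $\Delta(j+1)-1=j+\Delta(j)\leqslant t_j$, we have $i\geqslant j+2$.

Let $\lambda$ be the optimal value, and let $(0,v)\in\mathcal V$ be a unit vector. Then $v$ minimizes $v^TA_{22}v$ on the unit sphere, so $A_{22}v=\lambda v$. For every unit vector $x\in\mathbb R^p$ and every real $\varepsilon$, the matrix

$$\frac1{1+p\varepsilon^2}\begin{bmatrix}\varepsilon^2I_p&\varepsilon xv^T\\ \varepsilon vx^T&vv^T\end{bmatrix}$$

is feasible. Its objective value is $\lambda+2\varepsilon x^TA_{12}v+O(\varepsilon^2)$, so $A_{12}v=0$. Thus $A$ acts on $\mathcal V$ as multiplication by $\lambda$.

Such an $A$ is determined by $\mathcal V$, by $\lambda$, and by its restriction to $\mathcal V^\perp$. For given $i$ these matrices form a set of codimension at least

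$$\Delta(n)-i(q-i)-1-\Delta(n-i)=t_i-1\geqslant t_{j+2}-1\geqslant t_{j+1}.$$

This proves the first assertion. For the second, take $j=0$ and $p=\min\{n-1,r(s)\}$. ■

For $p=1$, the set $\Phi_2$ gives the codimension two of von Neumann and Wigner. We do not claim that (3.2) is sharp for the remaining values of $k$.

**REMARK 3.1.** The set $E_1$ contains a smooth manifold of codimension $c_1$. Hence, for small $\varepsilon$, a standard Gaussian objective lies within distance $\varepsilon$ of an objective with several solutions with probability at least $\gamma\varepsilon^{r(s)+1}$. Here $\gamma>0$ depends on $\Phi$.

**REMARK 3.2.** For block-diagonal patterns, every $A>0$ in $\Omega(\tau)$ has a unique solution [14, Theorem 5.1]. This agrees with Theorem 3.1. Those feasible regions are unbounded, and their exceptional objectives are singular nonnegative definite matrices.

## 4. APPLICATION TO CORRELATION MATRICES

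Let $1\leqslant p\leqslant n-1$ and $q=n-p$. Consider the compact pattern problem with

$$\Phi=\{Z\geqslant0:Z_{11}=I_p,\ z_{ii}=1\text{ for }i>p\},\qquad s=\Delta(p)+q. \tag{4.1}$$

For $p=1$ this is the set of correlation matrices, whose faces were studied in [8] and [9]. The proof below is a dimension count of the kind used for generic problems in [1], carried out for this fixed feasible region.

**THEOREM 4.1.** *For the feasible region* (4.1),

$$c_1=1+\min_{p<\rho\leqslant n}\,|\Delta(\rho)-s-1|. \tag{4.2}$$

*Proof.* Here $W=\Omega(\tau)$ and $m=pq+\Delta(q-1)$. A feasible matrix $Z$ of rank $\rho=p+j$ is the Gram matrix of unit vectors $e_1,\dots,e_p,u_1,\dots,u_q$ spanning $\mathbb R^\rho$, where the $e_i$ are the first coordinate vectors.

Let $\mathcal Q$ be the space of quadratic forms on $\mathbb R^\rho$ that vanish on the span of $e_1,\dots,e_p$. Its dimension is the number $t=t_j$ of (3.3). By (2.1),

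$$d(Z)=\dim\{Q\in\mathcal Q:Q(u_1)=\dots=Q(u_q)=0\}.$$

For $j=0$ this is zero, so we fix $j$ with $1\leqslant j\leqslant q$.

For $f\geqslant1$, let $U_f$ be the set of such tuples $u=(u_1,\dots,u_q)$ with $d(Z)=f$. If it is nonempty, let $\delta_f$ be its codimension in the product of $q$ unit spheres. The tuples giving the same $Z$ form a free orbit of the orthogonal group $O(j)$. So the corresponding matrices form a set $\mathcal Z_f$ of dimension

$$q(\rho-1)-\delta_f-\Delta(j-1).$$

By the optimality conditions [14, Theorem 2.2], $N(Z)$ is the orthogonal projection onto $\Omega(\tau)$ of the cone $\{B\geqslant0:ZB=0\}$. This projection is injective on symmetric matrices with $ZB=0$. Indeed, a matrix $B$ with zero projection is block-diagonal with blocks of orders $p,1,\dots,1$, and then the diagonal blocks of $ZB$ are those of $B$. Hence $\dim N(Z)=\Delta(q-j)$.

By Lemma 2.1, the pairs $(Z,A)$ with $Z\in\mathcal Z_f$ and $\Phi(A)=F(Z)$ form a set of dimension

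$$q(\rho-1)-\delta_f-\Delta(j-1)+\Delta(q-j)=m-\delta_f.$$

The fiber over each $A$ that occurs is $\operatorname{ri}\Phi(A)$, of dimension $f$. These objectives therefore have codimension $\delta_f+f$. As $j$ and $f$ vary, they exhaust $E_1$. Since $t-q=\Delta(\rho)-s$, it suffices to prove that

$$\min_{f\geqslant1}(\delta_f+f)=\max\{t-q,\ q-t+2\}=1+|t-q-1|. \tag{4.3}$$

Clearly $f\geqslant t-q$. Next consider the pairs $(u,Q)$ with $0\neq Q\in\mathcal Q$ and $Q(u_i)=0$ for all $i$. The zeros of a nonzero form on the unit sphere have dimension at most $\rho-2$. So these pairs form a set of dimension at most $t+q(\rho-2)$. Those with $u\in U_f$ form a set of dimension $q(\rho-1)-\delta_f+f$. Thus $\delta_f\geqslant q-t+f$, and $\delta_f+f\geqslant q-t+2$. This proves that the left side of (4.3) is at least the right side.

For the reverse inequality, note that the evaluations $Q\mapsto Q(u)$ at unit vectors span the dual of $\mathcal Q$. Hence, if $j\leqslant l\leqslant t$, a dense open set of $l$-tuples of unit vectors has two properties. The tuple imposes $l$ independent conditions on $\mathcal Q$, and together with $e_1,\dots,e_p$ it spans $\mathbb R^\rho$. Each property is the nonvanishing of a nonzero analytic function on a connected manifold.

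If $t>q$, take $l=q$. This gives $\delta_{t-q}=0$.

If $t\leqslant q$, take $l=t-1$, which is at least $j$. The first $l$ vectors then determine a nonzero $Q\in\mathcal Q$ up to a factor. This form is indefinite, because a semidefinite form vanishing on a spanning set is zero. Its zeros on the sphere thus have dimension exactly $\rho-2$. Choosing the other $q-t+1$ vectors freely among them gives $\delta_1\leqslant q-t+1$. This proves (4.3). ■

**COROLLARY 4.1.** *For the correlation matrices of order $n\geqslant2$, the number $c_1-1$ is the distance from $n+1$ to the nearest triangular number.*

Thus $E_1$ has codimension one exactly when $n=2,5,9,14,\dots$. When $n+1=2a^2$ for an integer $a\geqslant2$, its codimension is $a+1$. In minimum-trace factor analysis with positive weights, the dual is a linear problem over scaled correlation matrices whose objective is the data matrix [14, Section 4]. The primal solution is always unique, and Corollary 4.1 gives the exact codimension of the data with more than one dual solution.

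**REMARK 4.1.** For $q\leqslant p$, formula (4.2) gives $c_1=p+1-q$, while $r(s)=p$. So compact pattern problems come within one of the bound (1.1) when $q=1$, and they attain it asymptotically when $q=o(p)$.

## 5. PATTERNS WITHOUT EXCEPTIONAL OBJECTIVES

A nonempty feasible region of a pattern problem is compact iff $\tau$ has no diagonal element [14, Remark 5.1]. Such a $\tau$ is the edge set of a graph $G$ on $\{1,\dots,n\}$. Under the Slater condition we may take $S>0$. A *star forest* is a graph each of whose components is a star or a single vertex.

**THEOREM 5.1.** *Let $\tau$ be nonempty and have no diagonal element.*

(a) *There is an $S>0$ for which every nonzero $A\in\Omega(\tau)$ has a unique solution iff $G$ is a star forest. In that case the set of such $S$ has nonempty interior.*

(b) *Every $S>0$ has this property iff all edges of $G$ have a common vertex.*

*Proof.* The boundary of $\Phi$ in $S+\Omega(\tau)$ consists of the singular feasible matrices. The solutions for a nonzero objective lie in this boundary. Conversely, an objective minimized at the midpoint of a boundary segment is minimized on the whole segment. So the property in question holds iff there is no segment of singular feasible matrices.

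Suppose that $G$ is not a star forest. Then some edge $bc$ has both ends of degree at least two. Choose a neighbor $a\neq c$ of $b$ and a neighbor $d\neq b$ of $c$, allowing $a=d$. We vary only the entries $ab$, $cd$, and $bc$ of $S$.

Let $D>0$ be the principal submatrix of $S$ on the indices other than $b$ and $c$. On these indices, columns $b$ and $c$ of $Z$ are $\beta(x)=\beta+xe_a$ and $\gamma(y)=\gamma+ye_d$. The Schur complement of $D$ in $Z$ is

$$\begin{bmatrix}s_{bb}-\beta(x)^TD^{-1}\beta(x)& z_{bc}-\beta(x)^TD^{-1}\gamma(y)\\ z_{bc}-\beta(x)^TD^{-1}\gamma(y)& s_{cc}-\gamma(y)^TD^{-1}\gamma(y)\end{bmatrix}.$$

The first diagonal entry is positive at $x=0$ and negative for large $x$, so it has a zero $x_0$. The second is positive for small $y$. Put $x=x_0$ and $z_{bc}=\beta(x_0)^TD^{-1}\gamma(y)$. Then $Z$ depends affinely on $y$, and it is singular and feasible for small $y$. This proves necessity in (a).

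Now let $G$ be a star forest. Choose a center in each component that has an edge, and let $J$ be the set of centers. Consider the condition

(C) no nonzero null vector of a feasible matrix has a zero coordinate in $J$.

Condition (C) excludes boundary segments. Indeed, let $Z\pm X$ be feasible, and let $Zz=0$ with $z\neq0$. Nonnegative definiteness gives $Xz=0$. For a leaf $i$ with center $c$ this reads $x_{ic}z_c=0$. Hence $X=0$.

List the centers first and take $S=\operatorname{diag}(S_J,I)$, where $S_J>0$ has all off-diagonal entries negative. A feasible matrix has the form

$$Z=\begin{bmatrix}S_J&Y^T\\Y&I\end{bmatrix}.$$

Each row of $Y$ has at most one nonzero entry, so $Y^TY$ is diagonal. Thus $M=S_J-Y^TY\geqslant0$ has negative off-diagonal entries. The nonzero null vectors of $Z$ are $(w,-Yw)$ with $Mw=0$ and $w\neq0$.

We finish with the usual Perron–Frobenius argument. Let $\bar w$ have entries $|w_c|$. Then $0\leqslant\bar w^TM\bar w\leqslant w^TMw=0$, so $M\bar w=0$. If some $w_c$ were zero, the corresponding entry of $M\bar w$ would be negative. Hence (C) holds.

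Condition (C) persists for all nearby $S$. Otherwise there would be matrices $S_\ell\to S$, feasible matrices $Z_\ell$, and unit null vectors $z_\ell$ vanishing at one fixed center. The $Z_\ell$ are bounded because their diagonals are. A limit point would violate (C) for $S$. This proves (a).

If all edges contain a vertex $c$, take $J=\{c\}$. Deleting row and column $c$ from a feasible matrix leaves a principal submatrix of $S$, so (C) holds for every $S>0$. If instead the star forest has edges $ab$ and $cd$ in different components, take $S=I$. Setting $z_{ab}=1$ and letting $z_{cd}$ range over $[-1,1]$ gives a segment of singular feasible matrices. Together with (a), this proves (b). ■
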